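\documentclass[a4paper,oneside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dg}{\trianglerighteq}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\pr}[1]{\xrightarrow{\ #1\ }}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\MaxCut}{MaxCut}

\title{Packing graph tensors \\ into a single linear equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The bound $\omega\le 9/4$ and its extension to graph tensors rely on changes of basis in which terms cancel. We show that Zhou's conic bound for weighted graph tensors can be attained, up to an arbitrarily small loss in the exponent, with all cancellation confined to one cyclic convolution. Polynomially many independent copies of the graph tensor are obtained by restricting the variables of $x_1+\dots+x_k=0$ to subsets of $\Z_N$.

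  For the complete graph $K_k$ with $n$ labels per edge, a group of order $m\,n^{k^2/4+\varepsilon}$ holds $m$ copies, for a suitable $m=n^{O(1)}$. This exponent is optimal for every even $k$, whereas a single copy requires order $n^{\binom k2}$. We also show that, for all hypergraph tensors, allowing arbitrary nonnegative linear maps in place of subsets does not change the exponent.
\end{abstract}

\section{Introduction} \label{sec:intro}

A graph tensor has one mode for each vertex of a graph, and it tests whether the two ends of every edge carry the same label. The triangle gives matrix multiplication. Christandl, Vrana and Zuiddam~\cite{CVZ19} asked for the asymptotic rank of the other graph tensors, and proved that the complete graph $K_k$, $k\ge4$, has exponent at most $0.773$ per edge. Brand et al.~\cite{BCK26} improved this slightly.

These bounds follow Coppersmith and Winograd~\cite{CW90}: one takes a power of a cheap tensor and sets variables to zero. For matrix multiplication, the group-theoretic approach of Cohn and Umans~\cite{CU03,CKSU05} turns such arguments into constructions of subsets of a group. The algorithm copies its inputs into the group algebra, multiplies once, and reads off the outputs.

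The recent bound $\omega\le9/4$ of OpenAI~\cite{Ope26} is not of this form. As Li's exposition~\cite{Li26} makes clear, it changes bases in two ways. The untwisting lemma repeatedly rebuilds a catalyst by interpolation, and the concavity of polynomial multiplication comes from a subspace that is not spanned by monomials. Both features persist in the work of Zhou~\cite{Zho26}, who lowered the exponent of $K_k$ to $k^2/4$ and gave a conic bound for every weighted graph. That bound also uses a third operation, which joins two edges by summing over a label at their common vertex.

In this note we remove all three operations, for every number of modes. The result is an extremal theorem about the solutions of one linear equation.

\paragraph{Notation.}
Fix $k\ge3$. A \emph{support} is a subset $\Phi\subseteq X_1\times\dots\times X_k$ of a product of finite sets, called its \emph{modes}. We identify it with a tensor with entries $0$ and $1$, discard elements that occur in no tuple, and work up to bijections of the modes. Direct sums and tensor products have their usual meaning. A \emph{zeroing out} of $\Phi$ is its intersection with a product of subsets of the modes.

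For $e\subseteq[k]$ with $|e|\ge2$, the support $E_e(n)$ has $n$ tuples: the modes in $e$ hold a common label from $\{0,\dots,n-1\}$, and the other modes are single points. We put $\ang m=E_{[k]}(m)$. A \emph{hypergraph tensor} is a product $\bigotimes_eE_e(n_e)$. A \emph{weighted hypergraph} $H$ assigns a real weight $\lambda_e\ge0$ to each such $e$, and for real $n\ge1$ we write
\[ T_H(n)=\bigotimes_eE_e\bigl(\lceil n^{\lambda_e}\rceil\bigr). \]
It is a \emph{weighted graph} if only pairs have nonzero weight. Finally, $\MaxCut(H)$ is the maximum over $S\subseteq[k]$ of the total weight of the sets $e$ that meet both $S$ and its complement.

\subsection{Realizations in cyclic groups}

A \emph{realization} of $\Phi$ in an abelian group $A$ consists of maps $\xi_a\colon X_a\to A$ such that
\[ \xi_1(x_1)+\dots+\xi_k(x_k)=0\quad\Longleftrightarrow\quad(x_1,\dots,x_k)\in\Phi. \]
In a hypergraph tensor any $k-1$ coordinates determine the last one, so the maps are injective. A realization is then a zeroing out of the support $\{x\in A^k:x_1+\dots+x_k=0\}$. For $A=\Z_N$ we call this support the \emph{cyclic tensor} of length $N$. For $k=3$, realizations of direct sums of matrix multiplication tensors are what the simultaneous triple product property~\cite{CKSU05} provides.

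\paragraph{Two obstructions.}
The obvious realization of a graph tensor spends one digit on each edge, and gives the label opposite signs at the two ends. For one copy nothing better is possible.

\begin{proposition} \label{prop:lower}
  Suppose that $\ang m\otimes\bigotimes_eE_e(n_e)$ is realized in $A$.
  \begin{enumerate}
    \item[(i)] For every $\emptyset\ne S\subsetneq[k]$, we have $|A|\ge m\prod_en_e$, where the product is over the sets $e$ that meet both $S$ and its complement.
    \item[(ii)] If all the sets $e$ are pairs, then $|A|\ge\prod_en_e$, where the product is over all of them.
  \end{enumerate}
\end{proposition}
\begin{proof}
  (i) Suppose two tuples of the support have the same partial sum $\sum_{a\in S}\xi_a(x_a)$. Taking the first on $S$ and the second off $S$ gives a solution of the equation. So the two tuples lie in the same copy and agree on every crossing label.

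  (ii) Restrict to one copy. Then $\sum_a\xi_a$ vanishes identically as a function of the labels $(i_e)$. Two distinct edges at $a$ have no other common vertex, so the mixed second difference of $\xi_a$ in their labels vanishes. Hence $\xi_a=\xi_a(0)+\sum_{e\ni a}f_{a,e}(i_e)$ with $f_{a,e}(0)=0$. It follows that $\sum_a\xi_a(0)=0$, and that $f_e:=f_{a,e}=-f_{b,e}$ for $e=\{a<b\}$. If the smaller end of each edge holds $i_e$ and the larger end holds $j_e$, the sum is $\sum_ef_e(i_e)-\sum_ef_e(j_e)$. Thus $(i_e)\mapsto\sum_ef_e(i_e)$ is injective.
\end{proof}

Any saving must therefore come from packing many copies together. We define the \emph{cyclic exponent} $\gamma(H)$ as the infimum of the numbers $g$ with the following property:
\begin{quote}
  for all sufficiently large $n$ there is a positive integer $m=n^{O(1)}$ such that $\ang m\otimes T_H(n)$ is realized in $\Z_N$ for every $N\ge m\,n^{g}$.
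\end{quote}
The implied constant may depend on $H$ and $g$. Proposition~\ref{prop:lower}(i) gives $\gamma(H)\ge\MaxCut(H)$.

Let $\omega(H)$ be the exponent of the asymptotic rank of $T_H(n)$ over $\mathbb C$. The cyclic tensor has rank $N$, and tensoring with $\ang m$ multiplies asymptotic rank by $m$~\cite{Str88}. Hence $\omega(H)\le\gamma(H)$, and an upper bound on $\gamma$ is stronger than the same bound on $\omega$.

\paragraph{The main theorem.}
For $w\in\mathbb R_{\ge0}^k$, let $K(w)$ be the graph with weight $w_aw_b$ on $\{a,b\}$. A weighted graph $G$ is \emph{routable} in a weighted graph $Z$ if there is a fractional multicommodity flow with demands $G$ and capacities $Z$. Define
\[ U(G)=\inf\Bigl\{\sum_{j}\frac14\Bigl(\sum_aw^{(j)}_a\Bigr)^2:\ G\text{ is routable in }\sum_jK(w^{(j)})\Bigr\}, \]
where the infimum is over finite families of nonnegative vectors. This is the dual form of the program $U^\Delta_{\mathrm{CP}}$ in Zhou's bound on $\omega(G)$~\cite[Thm.~1.2]{Zho26}.

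\begin{theorem} \label{thm:main}
  Every weighted graph $G$ on $k\ge3$ vertices satisfies
  \[ \MaxCut(G)\le\gamma(G)\le U(G). \]
  In particular $\gamma(K(w))\le\frac14(\sum_aw_a)^2$. Equality holds whenever some set of vertices carries exactly half of $\sum_aw_a$.
\end{theorem}

\begin{corollary} \label{cor:examples}
  Let $k\ge3$.
  \begin{enumerate}
    \item[(i)] We have $\lfloor k^2/4\rfloor\le\gamma(K_k)\le k^2/4$. Thus $\gamma(K_k)=k^2/4$ for even $k$.
    \item[(ii)] For odd $k$, the cycle satisfies $k-1\le\gamma(C_k)\le k-1+\frac1{k+1}$.
    \item[(iii)] Let $k$ be even, and let $H$ consist of triples. If every pair lies in triples of total weight $\rho$, then $\gamma(H)=\rho k^2/8$.
  \end{enumerate}
\end{corollary}

For instance, four variables can be made to test six equalities between labels from $[n]$ with $n^{4+\varepsilon}$ group elements per copy. The four equalities that cross one cut already require $n^4$. As $k$ grows, the exponent per edge tends to $1/2$. To our knowledge, the best bounds previously obtained for $K_k$, $k\ge4$, by zeroing out were those of~\cite{CVZ19,BCK26}, at about $0.772$ per edge.

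The proofs use neither Strassen duality nor any result of the papers above as a black box. Section~\ref{sec:broadcast} deals with the catalyst and with sums over labels. Section~\ref{sec:poly} replaces the concavity step by a subdivision of intervals.

\section{The covering theorem} \label{sec:broadcast}

We write $\Phi\dg\Psi$ for \emph{combinatorial degeneration}. This means that there are functions $\alpha_a\colon X_a\to\Z$ such that the \emph{weight} $\alpha(x)=\sum_a\alpha_a(x_a)$ is nonnegative on $\Phi$, and the tuples of weight zero form a copy of $\Psi$. Zeroing out is a special case. Degenerations can be tensored, by adding their weights. They can also be composed, by adding a large multiple of the first weight to the second.

Our basic resource is the support
\[ \Delta_N=\{x\in\Z_{\ge0}^k:x_1+\dots+x_k=N-1\}. \]
It satisfies
\begin{equation}
  \Delta_{NN'}\dg\Delta_N\otimes\Delta_{N'}. \label{eqn:carry}
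\end{equation}
Indeed, write $x_a=y_a+Nz_a$ with $0\le y_a<N$. On $\Delta_{NN'}$ we have $\sum_ay_a\equiv N-1\pmod N$. So the weight $\sum_ay_a-(N-1)$ is nonnegative, and it vanishes exactly when $y\in\Delta_N$ and $z\in\Delta_{N'}$.

We say that $\Phi$ \emph{yields $\Psi$ at price $\rho$}, and write $\Phi\pr\rho\Psi$, if
\[ \Delta_N\otimes\Phi\dg\ang m\otimes\Psi\qquad\text{for some $N,m$ with $N/m\le\rho$}. \]
The price may be less than $1$. By~\eqref{eqn:carry}, prices multiply under composition and under tensor products. Let $\cost(\Psi)$ be the infimum of the prices at which $\ang1$ yields $\Psi$. Note that the diagonal factor $\ang m$ is never converted back into a catalyst. It stays in the output, where it counts the copies.

We say that $\Phi$ \emph{covers} $\Psi$ if there are maps $\pi_a$ from the modes of $\Phi$ to those of $\Psi$ such that $(\pi_1\times\dots\times\pi_k)(\Phi)=\Psi$.

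\begin{theorem}[Covering theorem] \label{thm:cover}
  If $\Phi$ covers a hypergraph tensor $\Psi$, then $\Phi$ yields $\Psi$ at price $\kappa=k^{2^k}$, whatever the sizes of $\Phi$ and $\Psi$.
\end{theorem}

\begin{example} \label{ex:path}
  In $E_{ab}(n)\otimes E_{bc}(n)$, zero out the elements of mode $b$ whose two labels differ. We obtain $E_{abc}(n)$, which covers $E_{ac}(n)$. No further zeroing out can make $b$ forget the label. Nevertheless, Theorem~\ref{thm:cover} produces $E_{ac}(n)$ at a price independent of $n$. The same applies to longer paths.
\end{example}

The idea is to reveal the old labels to every mode, and to draw new labels from the catalyst. For $o\in[k]$ and a vector $p$ of $k$ positive integers, define the polynomial multiplication support with \emph{output} $o$ by
\[ P_o(p)=\Bigl\{x\in\Z^k:\ 0\le x_c<p_c\text{ for }c\ne o,\quad x_o=\sum_{c\ne o}x_c\Bigr\}. \]
The entry $p_o$ is not used. Replacing $x_o$ by $N-1-x_o$ shows that
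\begin{equation}
  \Delta_N\dg P_o(p)\qquad\text{whenever }N\ge p_1+\dots+p_k. \label{eqn:create}
\end{equation}
Extending the terminology of~\cite{Li26}, we call $\Phi=\bigcup_h\Phi_h$ a \emph{semidirect sum along $e$} if no element of a mode in $e$ is used by two different summands. Tensor products of semidirect sums along $e$ are again such sums, and discarding summands is a zeroing out.

\begin{lemma} \label{lem:broadcast}
  Let $|e|\ge2$, and let $\Phi$ be a semidirect sum along $e$ of $\Phi_0,\dots,\Phi_{n-1}$. Then
  \[ \Delta_{kn}\otimes\Phi\dg E_e(n)\otimes\bigoplus_{h=0}^{n-1}\Phi_h. \]
  In particular, if every $\Phi_h$ is isomorphic to $\Theta$, then $\Phi\pr kE_e(n)\otimes\Theta$.
\end{lemma}
\begin{proof}
  Fix $o\in e$, and put $e'=e\setminus\{o\}$ and $r=k-|e|$. By~\eqref{eqn:create} we may start from $P_o(n,\dots,n)\otimes\Phi$. Write its tuples as $(g,x)$, and let $h$ be the index of the summand that contains $x$. Every mode in $e$ determines $h$.

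  First apply the weight
  \[ \sum_{c\notin e}(g_c-h)^2=\sum_{c\notin e}g_c^2+\sum_{c\in e'}2hg_c+(rh^2-2hg_o). \]
  Each term on the right depends on a single mode. The surviving tuples have $g_c=h$ for all $c\notin e$. On these tuples apply the weight
  \[ |e'|\sum_{c\in e'}g_c^2-(g_o-rh)^2=|e'|\sum_{c\in e'}g_c^2-\Bigl(\sum_{c\in e'}g_c\Bigr)^2. \]
  By Cauchy--Schwarz it is nonnegative, and it vanishes exactly when the $g_c$ with $c\in e'$ have a common value $u$.

  The remaining tuples are indexed by $h$, by $x\in\Phi_h$ and by $0\le u<n$. A mode $c\notin e$ holds $(h,x_c)$, a mode $c\in e'$ holds $(u,x_c)$, and mode $o$ holds $(|e'|u+rh,x_o)$. So every mode determines $h$, every mode in $e$ determines $u$, and the other modes do not depend on $u$. This is the claimed support. If all the summands are isomorphic to $\Theta$, their direct sum is $\ang n\otimes\Theta$, and the price is $kn/n$.
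\end{proof}

\begin{remark}
  For $|e|=2$ only the first weight is needed. The lemma is then the degeneration behind the untwisting lemma~\cite{Ope26}, \cite[Lem.~2.3]{Li26}, which was extended to $k$ modes in~\cite[Thm.~3.4]{Zho26}. The second weight is the quadratic sieve of Behrend~\cite{Beh46} and Strassen~\cite{Str87}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
  Write $\Psi=\bigotimes_eE_e(n_e)$, with at most $2^k$ factors. For each $e$, the $e$-label of the image of a tuple makes $\Phi$ a semidirect sum along $e$. This remains true after $\Phi$ is replaced by a direct sum of parts of itself. Applying Lemma~\ref{lem:broadcast} to the sets $e$ in turn, we obtain
  \[ \Bigl(\bigotimes_e\Delta_{kn_e}\Bigr)\otimes\Phi\dg\Psi\otimes\bigoplus_{y\in\Psi}\Phi_y, \]
  where $\Phi_y$ is the preimage of $y$. Every $\Phi_y$ is nonempty. Keeping one tuple of each leaves $\ang{\prod_en_e}$, so the price is at most $k^{2^k}$.
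\end{proof}

\subsection{From degenerations to cyclic groups}

Every hypergraph tensor has finite cost. Indeed, $E_{ab}(n)$ is a zeroing out of $\Delta_n$, and $E_e(n)$ is a zeroing out of the product of such supports along a path through $e$. Consequently, multiplying the label counts $n_e$ by bounded factors changes the cost by a bounded factor. We use this to ignore rounding.

\begin{proposition} \label{prop:cost}
  Every weighted hypergraph $H$ satisfies $\nu^{\gamma(H)}\le\cost(T_H(\nu))$ for all $\nu>1$. Moreover, $\cost(T_H(n))=n^{\gamma(H)+o(1)}$ as $n\to\infty$.
\end{proposition}
\begin{proof}
  Suppose that $\Delta_N\dg\Psi=\ang m\otimes T_H(\nu)$ with weight $\alpha$, and put $B=\sum_a\max|\alpha_a|$. Regard the modes of $\Psi$ as subsets of $\{0,\dots,N-1\}$. For an element $(x_{a,0},\dots,x_{a,t-1})$ of mode $a$ of $\Psi^{\otimes t}$, define the integer
  \[ \xi_a=\sum_{j=0}^{t-1}(kN)^j\bigl(x_{a,j}-\mathbf 1_{a=1}(N-1)\bigr)+(kN)^t\sum_{j=0}^{t-1}\alpha_a(x_{a,j}). \]
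  Then $\sum_a\xi_a=\sum_{j=0}^t(kN)^j\delta_j$, where
  \[ \delta_j=\sum_ax_{a,j}-(N-1)\quad(j<t),\qquad\delta_t=\sum_{j<t}\alpha(x_{1,j},\dots,x_{k,j}). \]
  We have $|\delta_j|<kN$ for $j<t$, so this sum vanishes only if all the $\delta_j$ do. Since $\alpha\ge0$ on $\Delta_N$, that happens exactly on $\Psi^{\otimes t}$. Also $|\sum_a\xi_a|<(tB+1)(kN)^t$. Thus $\Psi^{\otimes t}$ is realized in every cyclic group of order at least
  \[ m^t\cdot(tB+1)(kN/m)^t. \]
  For $t=\lceil\log_\nu n\rceil$, the support $\ang{m^t}\otimes T_H(n)$ is a zeroing out of $\Psi^{\otimes t}$, and $m^t=n^{O(1)}$. Hence $\nu^{\gamma(H)}\le k\cost(T_H(\nu))$. Apply this with $\nu^r$ in place of $\nu$, and use $\cost(T_H(\nu^r))\le\cost(T_H(\nu))^r$. Letting $r\to\infty$ removes the factor $k$.

  For the converse, we claim that
  \begin{equation}
    \cost(T_H(n))\le k\kappa\,N/m \label{eqn:converse}
  \end{equation}
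  whenever a zeroing out of the cyclic tensor of length $N$ covers $\ang m\otimes T_H(n)$. The support $P_o(N,\dots,N)$ has cost at most $kN$. It covers the cyclic tensor, by reducing modulo $N$ and negating mode $o$. Taking preimages, one of its zeroing outs covers $\ang m\otimes T_H(n)$. Theorem~\ref{thm:cover} now gives~\eqref{eqn:converse}. Applying it to the realizations in the definition of $\gamma$ gives $\cost(T_H(n))\le n^{\gamma(H)+o(1)}$.
\end{proof}

It follows that $\gamma$ is monotone, positively homogeneous and subadditive as a function of the weights.

\subsection{Nonnegative maps and routing}

The next statement says that subsets are as good as any reduction without subtraction, even one that produces the wrong nonzero coefficients.

\begin{theorem} \label{thm:monotone}
  Let $H$ be a weighted hypergraph and $n>1$. Suppose that nonnegative real matrices, applied to the $k$ modes of the cyclic tensor of length $N$, produce a tensor with the same support as $\ang m\otimes T_H(n)$. Then $n^{\gamma(H)}\le k\kappa\,N/m$. In particular, allowing such maps in the definition of $\gamma(H)$ does not change its value.
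\end{theorem}
\begin{proof}
  Zero out every group element whose column in the corresponding matrix is zero, and let $x$ be a remaining tuple. Choose any nonzero entry in the column of each $x_a$. Since nothing cancels, the $k$ chosen rows form a tuple of $\ang m\otimes T_H(n)$. Any $k-1$ of these rows determine the last, so each of these columns has exactly one nonzero entry. The matrices therefore define maps on the modes of the remaining support. These maps reach every target tuple, because its coefficient is positive. Now apply~\eqref{eqn:converse} and Proposition~\ref{prop:cost}.
\end{proof}

\begin{proposition} \label{prop:route}
  If $G$ is routable in $Z$, then $\gamma(G)\le\gamma(Z)$.
\end{proposition}
\begin{proof}
  Let $f_Q$ be the flow on the simple path $Q$. The product of $E_e(\lceil n^{f_Q}\rceil)$ over all paths $Q$ and all edges $e$ of $Q$ has $O(n^{Z_e})$ labels on the edge $e$. So it has cost at most $n^{\gamma(Z)+o(1)}$. As in Example~\ref{ex:path}, one of its zeroing outs covers the product, over all $Q$, of an edge with $\lceil n^{f_Q}\rceil$ labels between the ends of $Q$. That product has $T_G(n)$ as a zeroing out. Apply Theorem~\ref{thm:cover} and Proposition~\ref{prop:cost}.
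\end{proof}

\section{Bounds via subdivision} \label{sec:poly}

It remains to bound $\gamma(K(w))$. We first give three combinatorial degenerations of the supports $P_o(p)$. We then arrange them in a cycle that returns the same supports at a smaller scale, together with new edges. Throughout, $\mathbf e_a$ denotes the $a$-th unit vector of $\Z^k$.

\subsection{Three degenerations}

\begin{lemma} \label{lem:split}
  Let $p=p^{(1)}+\dots+p^{(M)}$ be a sum of positive integer vectors. Then
  \[ P_o(p)\dg\bigoplus_{j=1}^MP_o(p^{(j)}). \]
  In a mode $c\ne o$, the summands occupy consecutive intervals, and the weight depends only on the numbers $p_c^{(1)},\dots,p_c^{(M)}$.
\end{lemma}
\begin{proof}
  Put $b_{c,j}=p_c^{(1)}+\dots+p_c^{(j)}-\frac12$, and use the weight
  \[ 2\sum_{j=1}^{M-1}\Bigl(\sum_{c\ne o}|x_c-b_{c,j}|-\Bigl|x_o-\sum_{c\ne o}b_{c,j}\Bigr|\Bigr). \]
  By the triangle inequality it is nonnegative. It vanishes exactly when, for each $j$, the nonzero numbers $x_c-b_{c,j}$ all have the same sign. This means that all inputs lie in their $j$-th intervals for a common $j$. The outputs arising from different $j$ lie in disjoint intervals.
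\end{proof}

The second degeneration is the tripling construction of~\cite{Ope26}; see also~\cite[Prop.~3.3]{Li26} and~\cite[Lem.~4.7]{Zho26}. We need the middle piece to have its own length.

\begin{lemma} \label{lem:triple}
  Let $a\ne o$, let $\sigma=\sum_{c\ne a,o}(p_c-1)$, and let $D=p_a+p_o+\sigma$. Then $P_o(p+D\mathbf e_a)$ degenerates to a semidirect sum along $\{a,o\}$ of two copies of $P_o(p)$ and one copy of $P_a(p)$. The weight involves only the modes $a$ and $o$.
\end{lemma}
\begin{proof}
  We have $x_o=x_a+u$, where $u=\sum_{c\ne a,o}x_c$ lies in $[0,\sigma]$. Divide the ranges of $x_a$ and $x_o$, respectively, into
  \begin{align*}
    I_1&=[0,p_a),&I_2&=[p_a,D),&I_3&=[D,D+p_a),\\
    J_1&=[0,p_a+\sigma),&J_2&=[p_a+\sigma,D),&J_3&=[D,D+p_a+\sigma).
  \end{align*}
  If $x_a\in I_1$ then $x_o\in J_1$, and if $x_a\in I_3$ then $x_o\in J_3$. So the weight $\mathbf 1_{x_a\in I_2}-\mathbf 1_{x_o\in J_2}$ is nonnegative, and it keeps exactly the three blocks $I_j\times J_j$.

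  The first and third blocks are translates of $P_o(p)$. In the second block, $x_o$ ranges freely over the $p_o$ elements of $J_2$, the other inputs are free, and
  \[ x_a-p_a=(x_o-p_a-\sigma)+\sum_{c\ne a,o}(p_c-1-x_c). \]
  This is a copy of $P_a(p)$.
\end{proof}

Lemma~\ref{lem:triple} needs an input that is longer than $p_a$ by about the total of all the lengths. To reach the optimal exponent we must profit from an arbitrarily small relative surplus. The algebraic proofs do this by passing length from one semidirect summand to another, which mixes their bases.

We concentrate the surplus inside each summand instead. Lemma~\ref{lem:split} puts all of it into one of $M$ intervals. The label of an edge $\{a,o\}$ chooses this interval, so that the other modes see the same picture in each interval.

\begin{proposition} \label{prop:step}
  Let $a\ne o$, $M\ge1$ and $D\ge p_1+\dots+p_k$. Then
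  \[ E_{ao}(M)\otimes P_o(Mp+D\mathbf e_a)\dg\ang M\otimes\Lambda, \]
  where $\Lambda$ is a semidirect sum along $\{a,o\}$ of $M+1$ copies of $P_o(p)$ and one copy of $P_a(p)$.
\end{proposition}
\begin{proof}
  After zeroing out, we may assume that $D$ has the value in Lemma~\ref{lem:triple}. Number the edge labels by $i=1,\dots,M$. On the tuples with label $i$, apply Lemma~\ref{lem:split} with
  \[ p^{(j)}=\begin{cases}p+D\mathbf e_a&\text{if }j=i,\\p&\text{otherwise.}\end{cases} \]
  The weights in the modes $c\ne a,o$ do not depend on $i$. The weights in the modes $a$ and $o$ do, but these modes hold $i$. So together they define a single degeneration.

  The result consists of pieces indexed by $(i,j)$. Distinct pieces are disjoint in the modes $a$ and $o$. In each other mode $c$, the piece $(i,j)$ occupies the $j$-th interval of length $p_c$. Hence the result is a direct sum over $j$.

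  After translating the intervals, each of its $M$ summands is the same semidirect sum of $M-1$ copies of $P_o(p)$ and one copy of $P_o(p+D\mathbf e_a)$. Apply Lemma~\ref{lem:triple} to this last copy. Its weight involves only the modes $a$ and $o$, so it does not affect the other copies.
\end{proof}

\begin{remark}
  For $k=3$, Pass~\cite[Thm.~3.1]{Pas26} obtains the same $M+2$ summands from $M$ products by a telescoping sum. Proposition~\ref{prop:step} avoids that cancellation by making all the lengths $M$ times larger, and the factor $\ang M$ repays this enlargement. The weight in Lemma~\ref{lem:split} is the one-dimensional case of a coherent mixed subdivision~\cite{HS95}.
\end{remark}

\subsection{Closing the cycle}

Proposition~\ref{prop:step} enlarges the edge $\{a,o\}$, but in one summand it moves the output from $o$ to $a$. We take many factors and choose their numbers so that the moves from $o$ to $a$ balance the moves from $a$ to $o$. Pass~\cite{Pas26} uses a similar balance between full and middle products.

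\begin{theorem} \label{thm:rank-one}
  For every $w\in\mathbb R_{\ge0}^k$, we have $\gamma(K(w))\le\frac14(\sum_aw_a)^2$.
\end{theorem}
\begin{proof}
  By monotonicity, homogeneity and rational approximation from above, we may assume that the $w_a$ are positive integers. Let $W=\sum_aw_a$. Choose a common multiple $K>W$ of the $w_a$, and put $M_a=K/w_a$.

  \emph{The lengths.} For integers $s\ge1$ and $0\le j\le k$, define the vector $p(s,j)$ by
  \[ p(s,j)_c=\begin{cases}sw_c(K-W)&\text{if }c\le j,\\sw_cK&\text{if }c>j,\end{cases} \]
  and abbreviate $P_o(p(s,j))$ to $P_o[s,j]$. Directly from the definition,
  \begin{equation}
    p(M_as,a-1)=M_a\,p(s,a)+sKW\,\mathbf e_a,\qquad\sum_cp(s,j)_c\le sKW. \label{eqn:lengths}
  \end{equation}
  Discarding the surplus and applying Lemma~\ref{lem:split} gives, for all $a$ and $o$,
  \begin{equation}
    P_o[M_as,a-1]\pr{1/M_a}P_o[s,a]. \label{eqn:plain}
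  \end{equation}

  \emph{Enlarging one edge.} Let $t$ be a large integer. For $a\ne o$ put
  \[ f_{ao}=tw_aw_o,\qquad d_{ao}=(M_a+2)f_{ao}=tw_o(K+2w_a),\qquad g_{ao}=\lceil\exp(2f_{ao})\rceil. \]
  In this paragraph we write $M,f,d,g$ for $M_a,f_{ao},d_{ao},g_{ao}$. By~\eqref{eqn:lengths} and Proposition~\ref{prop:step},
  \[ E_{ao}(M^d)\otimes P_o[Ms,a-1]^{\otimes d}\dg\ang{M^d}\otimes\Lambda^{\otimes d}. \]
  The support $\Lambda^{\otimes d}$ is a semidirect sum along $\{a,o\}$. The number of its summands with exactly $f$ factors of output $a$ is
  \[ \binom df(M+1)^{d-f}\ge\frac{(M+2)^d}{d+1}, \]
  because $f=d/(M+2)$ indexes the largest term in the binomial expansion of $(1+(M+1))^d$. We have $(1+2/M)^{M+2}>\exp(2)$. Hence this number is at least $M^dg$ once $t$ is large enough, independently of $s$.

  Keep exactly $M^dg$ of these summands. They are isomorphic to one another, so Lemma~\ref{lem:broadcast} gives
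  \begin{multline}
    E_{ao}(M^d)\otimes P_o[Ms,a-1]^{\otimes d}\\
    \pr{k/M^d}E_{ao}(M^d)\otimes E_{ao}(g)\otimes P_o[s,a]^{\otimes(d-f)}\otimes P_a[s,a]^{\otimes f}. \label{eqn:active}
  \end{multline}
  From now on $t$ is large enough for all pairs $(a,o)$.

  \emph{One round.} Define
  \[ S(s)=\bigotimes_oP_o[s,0]^{\otimes tw_o(K+3W)},\qquad C=\bigotimes_{a\ne o}E_{ao}(M_a^{d_{ao}}),\qquad\Gamma=\bigotimes_{a\ne o}E_{ao}(g_{ao}), \]
  where the last two products run over ordered pairs. The support $S(s)$ has $F=tW(K+3W)$ factors. Put $L=\prod_aM_a$.

  Starting from $C\otimes S(KLs)$, we perform phases $a=1,\dots,k$. In phase $a$, for each $o\ne a$, we apply~\eqref{eqn:active} to $d_{ao}$ of the factors with output $o$. We apply~\eqref{eqn:plain} to all the other factors. There are always enough factors with output $o$, since their number is at least
  \[ tw_o(K+3W)-\sum_{b\ne o}f_{bo}\ge tw_o(K+2W)\ge d_{ao}. \]
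  Phase $a$ has price $k^{k-1}M_a^{-F}$, and it returns $C$. It divides the first parameter of every factor by $M_a$, and raises the second from $a-1$ to $a$.

  Over the whole round, output $o$ loses $f_{ao}$ factors to output $a$ and receives $f_{oa}=f_{ao}$ factors from it. So the numbers of factors are restored. Since $p(Ks,k)=p((K-W)s,0)$, we have shown that
  \begin{equation}    C\otimes S(KLs)\pr{k^{k(k-1)}L^{-F}}C\otimes S((K-W)s)\otimes\Gamma. \label{eqn:round}
  \end{equation}

  \emph{Many rounds.} By~\eqref{eqn:create} and~\eqref{eqn:lengths}, the support $S((KL)^R)$ has cost at most $((KL)^RKW)^F$. Applying~\eqref{eqn:round} $R$ times leads to $S((K-W)^R)$. By Lemma~\ref{lem:split}, this last support degenerates to $\ang{(K-W)^{RF}}$. We also discard $C$ at the end, by keeping one of its tuples. Multiplying the prices gives
  \[ \cost(\Gamma^{\otimes R})\le\cost(C)\,(KW)^F\left(k^{k(k-1)}\Bigl(\frac K{K-W}\Bigr)^F\right)^R. \]
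  The edge $\{a,b\}$ of $\Gamma$ has $g_{ab}g_{ba}\ge\exp(4tw_aw_b)$ labels. Thus $T_{K(w)}(\nu)$ is a zeroing out of $\Gamma^{\otimes R}$ for $\nu=\exp(4tR)$. Applying Proposition~\ref{prop:cost} and letting $R\to\infty$, we obtain
  \[ \gamma(K(w))\le\frac{k(k-1)\ln k}{4t}+\frac{W(K+3W)}4\ln\frac K{K-W}. \]
  Let $t\to\infty$ and then $K\to\infty$. The right-hand side tends to $W^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The lower bound is Proposition~\ref{prop:lower}(i). If $G$ is routable in $\sum_jK(w^{(j)})$, then Proposition~\ref{prop:route} and subadditivity give $\gamma(G)\le\sum_j\gamma(K(w^{(j)}))$, and Theorem~\ref{thm:rank-one} bounds each term. Finally, a set of vertices carrying half of $W=\sum_aw_a$ defines a cut of weight $W^2/4$ in $K(w)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
  For (i), take $w=(1,\dots,1)$.

  For (ii), we route the cycle in $K_k$, which gives the value found in~\cite{Zho26}. Write $k=2h+1$ and identify the vertices with $\Z_k$. Send one unit from $i$ to $i+1$ directly. Pair the other chord lengths as $(2,3),(4,5),\dots$, and for each pair $(j,j+1)$ send one unit along $i\to i+j+1\to i+1$. If the length $h$ is left over, send half a unit along $i\to i+h+1\to i+1$. Every chord carries one unit, and each edge of the cycle receives $1+(h-1)/2=(k+1)/4$ units. Hence $\gamma(C_k)\le k^2/(k+1)$.

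  For (iii), we use Strassen's degeneration~\cite{Str87} in the form
  \[ E_{ab}(n)\otimes E_{bc}(n)\otimes E_{ac}(2n)\dg E_{abc}(n^2). \]
  If the three labels are $i,j,l$, its weight is $(i+j-l)^2=(i^2+2ij)+(j^2-2jl)+(l^2-2il)$. So a triple of weight $\lambda$ can be obtained from its three pairs, each with weight $\lambda/2$. By Proposition~\ref{prop:cost}, $\gamma(H)\le\frac\rho2\gamma(K_k)=\rho k^2/8$. A triple that crosses a cut contains exactly two crossing pairs, so a balanced cut of $H$ has this same weight.
\end{proof}

\subsection{Scope of the bounds}

\paragraph{Arbitrary tensors over semirings.}
A realization only places and copies entries, so it is valid over every commutative semiring. Combining it with the decomposition of a complete graph into stars, as used for asymptotic rank in~\cite{Str88,BCK26}, gives a statement about all tensors.

\begin{corollary} \label{cor:semiring}
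  Fix $k\ge3$ and $\varepsilon>0$. For all large $n$ there is $m=n^{O(1)}$ with the following property. Let $T_1,\dots,T_k$ be any tensors of order $k$ and format $n\times\dots\times n$ over a commutative semiring. Then $\ang m\otimes T_1\otimes\dots\otimes T_k$ is a restriction, over that semiring, of every cyclic tensor of length $N\ge m\,n^{k^2/2+\varepsilon}$.
\end{corollary}
\begin{proof}
  Mode $a$ of the star $\bigotimes_{b\ne a}E_{ab}(n)$ holds the indices of all the other modes. Applying the coefficient matrix of $T_a$ in this mode produces $T_a$. The product of the $k$ stars is $T_{K_k}(n^2)$, and $\gamma(K_k)\le k^2/4$.
\end{proof}

Up to the factor $n^\varepsilon$, the length per copy is the square root of the number of entries of $T_1\otimes\dots\otimes T_k$. For even $k$ and generic complex tensors, a balanced flattening shows that this exponent cannot be lowered.

\paragraph{Odd complete graphs.}
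For $k=3$, Corollary~\ref{cor:examples}(i) gives back the exponent $9/4$. For odd $k$, our elementary lower bound leaves a gap of $1/4$. Wang, Cao, Li and Gao~\cite[Prop.~2]{WCLG26} deduce $\omega(K_k)=k^2/4$ from the recently announced lower bound for rectangular matrix multiplication. Granting that result, $\gamma(K_k)=k^2/4$ for every $k\ge3$. None of the statements above depends on it.

\paragraph{What is not proved.}
We do not improve any bound on asymptotic rank, and we do not determine $\gamma(G)$ for every graph. For the five-cycle, Corollary~\ref{cor:examples}(ii) gives $\gamma(C_5)\le25/6$, while Anand~\cite{Ana26} obtains $\omega(C_5)=49/12$. We do not know whether $\gamma(H)=\omega(H)$ always holds. By Theorem~\ref{thm:monotone}, a strict inequality would mean that no reduction to cyclic convolution by nonnegative maps attains the exponent $\omega(H)$.

\begin{thebibliography}{WCLG26}

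\bibitem[Ana26]{Ana26}
Emile Anand.
\newblock The asymptotic rank of the five-cycle tensor, 2026.
\newblock arXiv:2611.36285.

\bibitem[BCK$^+$26]{BCK26}
Cornelius Brand, Radu Curticapean, Petteri Kaski, Baitian Li, Ian Orzel, Tim Seppelt, and Jiaheng Wang.
\newblock Beyond bilinear complexity: What works and what breaks with many modes?, 2026.
\newblock arXiv:2602.11975.

\bibitem[Beh46]{Beh46}
Felix~A. Behrend.
\newblock On sets of integers which contain no three terms in arithmetical progression.
\newblock {\em Proc. Natl. Acad. Sci. USA}, 32(12):331--332, 1946.

\bibitem[CKSU05]{CKSU05}
Henry Cohn, Robert Kleinberg, Bal\'azs Szegedy, and Christopher Umans.
\newblock Group-theoretic algorithms for matrix multiplication.
\newblock In {\em Proc. 46th FOCS}, pages 379--388, 2005.

\bibitem[CU03]{CU03}
Henry Cohn and Christopher Umans.
\newblock A group-theoretic approach to fast matrix multiplication.
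\newblock In {\em Proc. 44th FOCS}, pages 438--449, 2003.

\bibitem[CVZ19]{CVZ19}
Matthias Christandl, P\'eter Vrana, and Jeroen Zuiddam.
\newblock Asymptotic tensor rank of graph tensors: beyond matrix multiplication.
\newblock {\em Comput. Complexity}, 28(1):57--111, 2019.

\bibitem[CW90]{CW90}
Don Coppersmith and Shmuel Winograd.
\newblock Matrix multiplication via arithmetic progressions.
\newblock {\em J. Symb. Comput.}, 9(3):251--280, 1990.

\bibitem[HS95]{HS95}
Birkett Huber and Bernd Sturmfels.
\newblock A polyhedral method for solving sparse polynomial systems.
\newblock {\em Math. Comp.}, 64(212):1541--1555, 1995.

\bibitem[Li26]{Li26}
Baitian Li.
\newblock Semidirect sums of tensors and the matrix multiplication exponent, 2026.
\newblock arXiv:2611.04175.

\bibitem[Ope26]{Ope26}
OpenAI.
\newblock An upper bound of $9/4$ for the matrix multiplication exponent.
\newblock OpenAI Math Release preprint, October 2, 2026.

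\bibitem[Pas26]{Pas26}
Rafael Pass.
\newblock Matrix multiplication from polynomial packings: A constructive and elementary proof of $\omega\le9/4$, 2026.
\newblock arXiv:2610.28627.

\bibitem[Str87]{Str87}
Volker Strassen.
\newblock Relative bilinear complexity and matrix multiplication.
\newblock {\em J. Reine Angew. Math.}, 375/376:406--443, 1987.

\bibitem[Str88]{Str88}
Volker Strassen.
\newblock The asymptotic spectrum of tensors.
\newblock {\em J. Reine Angew. Math.}, 384:102--152, 1988.

\bibitem[WCLG26]{WCLG26}
Zhengyang Wang, Yichuan Cao, Hongbo Li, and Xiao-Shan Gao.
\newblock Three-block bounds for the asymptotic rank of weighted graph tensors, 2026.
\newblock arXiv:2611.37796.

\bibitem[Zho26]{Zho26}
Huanyi Zhou.
\newblock Asymptotic rank of weighted graph tensors via completely positive bounds, 2026.
\newblock arXiv:2610.34273.

\end{thebibliography}

\end{document}
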